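# Pattern-Free Successive Correction Algorithms for Solving Nonlinear Systems of Equations with Unknown or Hidden Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's successive column correction algorithm needs the sparsity pattern of the Jacobian and a consistent partition of its columns into $p$ groups. With two function values per iteration, it has r-order at least $\tau_p$, the positive root of $t^{p+1}-t^p-1=0$. We give an algorithm that is told nothing about the Jacobian. Started near a nonsingular root of a function with Lipschitz Jacobian, it converges q-superlinearly, and its r-order per function value is at least $\tau_q$ for an integer $q\le p$.

This integer is at most the largest number of nonzeros in a row of the Jacobian at the root. It is also at most $r$ if some unknown polynomial change of the variables and function values, nonsingular at the root, gives a system whose pattern has at most $r$ elements in each row. Hence the order can be independent of the dimension even when the Jacobian is full. The results are asymptotic and assume exact arithmetic. They count every function value, but not the linear algebra.

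## 1. Introduction.

The problem studied here is to solve

$$F(x)=0 \tag{1.1}$$

from values of $F$ alone, where $F:D\to R^n$ is differentiable and $D\subset R^n$ is open and convex. We write $\|\cdot\|$ for the Euclidean norm, which for a matrix is the Frobenius norm. Throughout the paper we assume that

$$\|F'(x)-F'(y)\|\le\alpha\|x-y\|,\qquad x,y\in D, \tag{1.2}$$

and that for some $x^*\in D$,

$$F(x^*)=0\quad\text{and}\quad J^*\equiv F'(x^*)\text{ is nonsingular.} \tag{1.3}$$

Most algorithms for (1.1) have the form $x^{k+1}=x^k-B_k^{-1}F(x^k)$, and they differ in the work spent on $B_k$. Our unit of cost is one evaluation of the whole vector $F(x)$.

*Definition 1.1.* Let $\nu_k$ be the number of function values computed up to and including $F(x^k)$. The *order per function value* of $\{x^k\}$ is at least $\tau$ if

$$\lim_{k\to\infty}\|x^k-x^*\|^{1/t^{\nu_k}}=0\qquad\text{for every }1<t<\tau .$$

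Since $\nu_k\ge k$, the usual r-order is then at least $\tau$ as well. Let $\tau_q$ denote the positive root of $t^{q+1}-t^q-1=0$. The numbers $\tau_1\approx1.618$, $\tau_2\approx1.466$, $\tau_3\approx1.380,\dots$ decrease to 1.

The earlier work closest to ours falls into three groups.

(1). Secant algorithms. These use one function value per iteration. Broyden's method is $2n$-step quadratically convergent (Gay [8]). Schubert's sparse version [20] is q-superlinearly convergent (Marwil [16]). The sequential secant method of Wolfe [22] has r-order at least $\tau_n$ if its steps remain uniformly linearly independent (see [18]). Gragg and Stewart [9] and Martínez [15] showed how to repair dependent steps. Carlsson and Cary [4] fit each row of a known pattern to the last few secant equations, but give no order estimate.

(2). Finite difference algorithms. A partition of the columns is called consistent if no two columns of one group have a nonzero in the same row. Given such a partition into $p$ groups, $p$ differences determine a Jacobian approximation (Curtis, Powell and Reid [7]; Coleman and Moré [6]). More general directions can do better.

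*Definition 1.2.* An $n\times q$ matrix $V$ of rank $q\ge1$ *separates* a subspace $Z\subset R^{n\times n}$ if $E\in Z$ and $EV=0$ imply $E=0$. The least $q$ for which such a $V$ exists is denoted by $q(Z)$.

Separation depends only on the range of $V$. Let $V_r$ have orthonormal columns and the same range as the $n\times r$ Vandermonde matrix $[a^{b-1}]$. Any $r$ rows of $V_r$ are linearly independent. This gives the observation of Newsam and Ramsdell [17]:

$$V_r\text{ separates the matrices of any fixed pattern with at most } r \text{ elements per row.} \tag{1.4}$$

The longest row of a pattern has $r\le p$ elements. For other subspaces known in advance, see [5, 11].

One difference matrix can be used for $m$ steps, as in Shamanskii's method (see Brent [3]). With (1.4), this gives the order $(m+1)^{1/(r+m)}$ per function value. That is less than $\tau_r$, because $\tau_r^{r+m}=\tau_r^r+\sum_{l=0}^{m-1}\tau_r^l>m+1$.

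(3). Successive column correction. Li [14] renews one group of columns per iteration, in cyclic order, at a cost of two function values. (A related combination of secant and difference information is given in [13].) His main result is the following.

**Theorem 1.3** ([14, Theorems 4.1 and 4.2]). *Assume (1.2) and (1.3), and let a consistent partition into $p$ groups be given. Suppose that $x^0$ and $B_0$ are close enough to $x^*$ and $J^*$, and that the difference increments are at most $2n^{-1/2}\|x^k-x^{k-1}\|$. Then the CM-successive column correction algorithm converges q-superlinearly, with r-order at least $\tau_p$.*

Per function value, this estimate is $\sqrt{\tau_p}$.

Each of the above order estimates that is independent of $n$ requires the structure of the Jacobian to be supplied. Zeros in the given coordinates can be found by probing (Griewank and Mitev [10]). However, a linear change of variables is enough to fill in the Jacobian, and then $r=p=n$. We will show that sparsity need be neither known nor visible in the given coordinates. The structure that we exploit is described by two definitions.

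*Definition 1.4.* Let $\mu=n^2+2n$, and write the points of $R^\mu$ as $z=(x,y,B)$, with $x,y\in R^n$ and $B\in R^{n\times n}$. A *relation* of $F$ is a real polynomial $R(z)$ such that $R(x,F(x),F'(x))=0$ for all $x$ in some neighborhood of $x^*$.

Put $z^*=(x^*,0,J^*)$, and let $\partial$ denote the derivative with respect to $B$.

*Definition 1.5.* For $1\le\ell\le\infty$, let $Z_\ell$ be the space of matrices $E$ such that

- $E_{ab}=0$ whenever $J^*_{ab}=0$, and
- $\partial R(z^*)E=0$ for every relation $R$ of degree at most $\ell$.

Put $q_\ell=q(Z_\ell)$.

Let $r^*$ be the largest number of nonzeros in a row of $J^*$. By (1.4),

$$q_\infty\le q_\ell\le r^*\le p. \tag{1.5}$$

We propose the pattern-free successive correction algorithm. Its only inputs are $x^0$ and the degree bound $\ell$, which may be $\infty$. Under (1.2) and (1.3), it is locally q-superlinearly convergent, and its order per function value is at least $\tau_{q_\ell}$. By (1.5), this exceeds $\sqrt{\tau_p}$ for every problem covered by Theorem 1.3.

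The main gain is for full Jacobians. For example, let $F(x)=Ax+Kg(Hx)$, where $g$ acts componentwise and $K,H$ are nonsingular. Then the order is at least 1.618 in every dimension, although $A$, $K$, $H$, $g$ and the form of $F$ are all unknown to the algorithm. We know of no earlier estimate of this kind. The price is an occasional full difference Jacobian, which is included in the count, together with dense linear algebra.

Several ingredients are borrowed. Cyclic replacement of secant information comes from [14, 22]. Stored Jacobians are used as a basis in model reduction [21]. Polynomial equations are recovered from the moment matrix of a sample in [2, 19]. Measuring a vector in full only when earlier ones fail to explain it is an idea from adaptive matrix completion [12]. The determinant argument of Section 3 is a form of the elliptical potential lemma (see [1]). Our contribution is to show that unknown relations can be learned to the ever higher accuracy that fast convergence requires, at a cost too small to affect the order.

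Section 2 states the algorithm. Section 3 bounds the number of its restarts. Section 4 contains the convergence theorems and the estimate of $q_\ell$ for hidden sparsity. Section 5 gives a simpler algorithm for an unknown pattern in the given coordinates, and Section 6 gives examples.

## 2. The Pattern-Free Successive Correction Algorithm and its Properties.

Let $J(x,\eta)$ be the matrix with columns $(F(x+\eta e_b)-F(x))/\eta$, where $e_1,\dots,e_n$ are the unit vectors. By (1.2),

$$\|J(x,\eta)-F'(x)\|\le\tfrac12\sqrt n\,\alpha\eta,\qquad \|F(x)-J^*(x-x^*)\|\le\tfrac12\alpha\|x-x^*\|^2. \tag{2.1}$$

The iteration is divided into *sweeps*. A sweep begins with a difference matrix and then uses one function value per step. Each new iterate is displaced in a prescribed direction by somewhat more than its expected error. The following step then nearly reverses that displacement, and so serves as a difference in the prescribed direction. Within a sweep, iterates carry subscripts.

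**Algorithm 2.1** (one sweep). We are given a point $x_0$, a matrix $J=J(x_0,\eta)$ with $0<\eta\le\|F(x_0)\|$, a matrix $V=[v_1,\dots,v_q]$ with orthonormal columns, a tolerance $\epsilon\ge0$, and a rule for computing $B_i$. Put $v_{i+q}=v_i$ and

$$h=\|J^{-1}F(x_0)\|,\qquad h_i=h\ \ (i\le0),\qquad h_{i+1}=h^{-1/2}h_ih_{i-q}\ \ (i\ge0). \tag{2.2}$$

Set $B_0=J$, $U=V$ and $Y=JV$. At each iteration $i\ge0$:

(1). If $i\ge1$, compute $B_i$. If $\|J^{-1}B_i-I\|>h^{1/2}$, the sweep *fails* and returns $x_i$.

(2). Set $x_{i+1}=x_i-B_i^{-1}F(x_i)+h_{i+1}v_{i+1}$, and evaluate $F(x_{i+1})$.

(3). If $\|F(x_{i+1})\|\le\epsilon$, the sweep *succeeds* and returns $x_{i+1}$.

(4). If $\|J^{-1}F(x_{i+1})-h_{i+1}v_{i+1}\|>h^{1/4}h_{i+1}$, the sweep *fails* and returns $x_{i+1}$.

(5). If $i\ge1$, replace the columns of $U$ and $Y$ whose index is congruent to $i$ modulo $q$ by

$$\frac{x_i-x_{i+1}}{h_i}\qquad\text{and}\qquad\frac{F(x_i)-F(x_{i+1})}{h_i},$$

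respectively.

We write $U_i$ and $Y_i$ for $U$ and $Y$ at the start of iteration $i$.

Sweeps are grouped into *stages*. For $j\ge1$, define $\epsilon_j$ and $\Psi_j$ by

$$\log\log(1/\epsilon_j)=\exp(\sqrt j),\qquad \Psi_j(z)=\big(z^\gamma/\gamma!\big)_{|\gamma|\le\min\{j,\ell\}}\in R^{N_j}, \tag{2.3}$$

where $\gamma$ runs over multi-indices. Then $N_j\le(j+1)^\mu$.

If all coordinates of $z$ are at most $c$ in modulus, then the components of $\Psi_j(z)$, or of any partial derivative of it, have absolute sum at most $\exp(\mu c)$. Thus

$$\Psi_j\text{ and its first two derivatives are bounded on bounded sets, uniformly in }j. \tag{2.4}$$

During a stage, the vectors $\Psi_j(x,F(x),J)$ are accumulated in a matrix $W$. The matrix $W^{-1/2}$ nearly annihilates these vectors. We use it to penalize any $B$ that violates a polynomial equation satisfied by the stored data.

**Algorithm 2.2** (pattern-free successive correction). Given $x^0$ and $\ell$, set $x=x^0$.

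(1). If $F(x)=0$, stop. Otherwise begin stage $j$, where $j$ is the least index with $\epsilon_j<\|F(x)\|$. Set $\epsilon=\epsilon_j$, $\Psi=\Psi_j$ and $W=I$.

(2). Set $x_0=x$, $J=J(x_0,\epsilon^3)$, $z_0=(x_0,F(x_0),J)$ and $\psi=\Psi(z_0)$. Replace $W$ by $W+\epsilon^{-4}\psi\psi^T$.

(3). Set $h=\|J^{-1}F(x_0)\|$. Let $\Pi B$ retain the elements $B_{ab}$ for which $|J_{ab}|\le h^{1/2}$, and have zeros elsewhere. For $z=(x,y,B)$ define

$$\Phi(z)=\big(W^{-1/2}\Psi(z),\ \Pi B\big).$$

(4). Choose the least $q\ge1$, and an $n\times q$ matrix $V$ with orthonormal columns, such that

$$\|\partial\Phi(z_0)E\|^2+\|EV\|^2\ge h^{1/4}\|E\|^2\qquad\text{for all }E\in R^{n\times n}. \tag{2.5}$$

(5). Perform a sweep with the following rule. Put $z_i=(x_i,F(x_i),B_{i-1})$, and let $B_i=B_{i-1}+E$, where $E$ solves the linear least squares problem

$$\min_E\ \|\Phi(z_i)+\partial\Phi(z_i)E\|^2+\|(B_{i-1}+E)U_i-Y_i\|^2. \tag{2.6}$$

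(6). Let $x$ be the point returned. If the sweep succeeded, go to (1). If it failed, go to (2).

Condition (2.5) holds with $q=n$ whenever $h\le1$. Ties in (4) and (5) may be broken in any way. The points produced in step (2) of Algorithm 2.1, taken over all sweeps, are denoted by $x^1,x^2,\dots$.

The first lemma holds for every choice of $V$ and of the rule for $B_i$. Put

$$d_i=\|x_i-x^*\|,\qquad L(x)=\log\log(1/\|x-x^*\|),\qquad L(x^*)=\infty.$$

The letter $C$ denotes constants, which may change from line to line but do not depend on the stage, the sweep or $i$.

**Lemma 2.3.** *There are $\rho>0$ and $C$, depending only on $n$, $\alpha$, $\|J^*\|$, $\|(J^*)^{-1}\|$ and the distance from $x^*$ to the boundary of $D$, such that every sweep with $0<d_0\le\rho$ is well defined and has the following properties.*

(a) *$\|J-J^*\|\le Ch$ and $\|J^{-1}\|\le C$.*

(b) *If iteration $i$ is reached, then $h_i/2\le d_i\le2h_i$. If also $i\ge1$, then $\|x_i-x^*-h_iv_i\|\le2h^{1/4}h_i$.*

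(c) *If $x_{i+1}$ is computed, then $d_{i+1}\le Ch^{1/2}d_i\le d_i/2$.*

(d) *If $x_m$ is computed, $m\ge1$, then $L(x_m)\ge L(x_0)+m\log\tau_q-\log8$.*

*Proof.* We decrease $\rho$ whenever necessary. Since $\eta\le\|F(x_0)\|\le Cd_0$, the difference points lie in $D$, and (2.1) gives $\|J-J^*\|\le Cd_0$. Hence $\|J^{-1}\|\le C$, and by (2.1) again,

$$\|J^{-1}F(x)-(x-x^*)\|\le Cd_0\|x-x^*\|\qquad\text{if }\|x-x^*\|\le d_0. \tag{2.7}$$

Taking $x=x_0$ gives $h/2\le d_0\le2h$. This proves (a), and (b) for $i=0$. Since $h<1$, induction in (2.2) shows that $h_{i+1}\le h^{1/2}h_i$ for $i\ge0$.

Suppose that $d_i\le d_0$, that (b) holds for $i$, and that $B_i$ passes the test in step (1). Then $B_i$ is nonsingular and $\|B_i^{-1}J-I\|\le2h^{1/2}$. By (2.7),

$$\|B_i^{-1}F(x_i)-(x_i-x^*)\|\le Ch^{1/2}d_i .$$

Also $h_{i+1}\le2h^{1/2}d_i$, so (c) follows. If $x_{i+1}$ passes the test in step (4), then (2.7) gives

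$$\|x_{i+1}-x^*-h_{i+1}v_{i+1}\|\le h^{1/4}h_{i+1}+Chd_{i+1}.$$

For small $h$ this implies first $d_{i+1}\le2h_{i+1}$, and then the rest of (b) for $i+1$.

To prove (d), write

$$h_i=h^{(1+a_i)/2},\qquad a_i=1\ \ (i\le0),\qquad a_{i+1}=a_i+a_{i-q}\ \ (i\ge0). \tag{2.8}$$

The sequence $\tau_q^i$ satisfies the same recurrence and is at most 1 for $i\le0$. Thus $a_i\ge\tau_q^i$. We may assume $h\le1/4$ and $h\le d_0^{1/2}$. Then

$$d_m\le d_{m-1}\le2h_{m-1}\le h^{a_{m-1}/2}\le d_0^{\,a_{m-1}/4}.$$

Therefore $L(x_m)\ge L(x_0)+(m-1)\log\tau_q-\log4$. Since $\tau_q<2$, this gives (d). ∎

## 3. An Analysis of the Restarts.

By Lemma 2.3(d), each step of a sweep gains $\log\tau_q$, and each restart loses a bounded amount. We must show that restarts are rare and that $q$ is small.

In this section $C$ may depend on $F$. "For small $d_0$" means that $d_0$ is below a positive threshold depending only on $F$ and $x^*$. Put $\delta_i=\|B_i-J^*\|$.

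**Lemma 3.1.** *For small $d_0$, if a sweep reaches iteration $i$, then*

$$\|U_i-V\|\le Ch^{1/4},\qquad\|J^*U_i-Y_i\|\le Ch_{i-q}. \tag{3.1}$$

*If in addition*

$$\delta_i\le h^{-1/5}h_{i-q}, \tag{3.2}$$

*then the sweep does not fail at iteration $i$.*

*Proof.* An initial column can survive only if $i\le q$. In that case $h_{i-q}=h$, and Lemma 2.3(a) gives (3.1) for that column. Every other column was formed at an iteration $l$ with $\max\{1,i-q\}\le l\le i-1$. By Lemma 2.3(b) and (2.1),

$$\Big\|\frac{x_l-x_{l+1}}{h_l}-v_l\Big\|\le2h^{1/4}+2h^{1/2},$$

$$\frac{\|F(x_l)-F(x_{l+1})-J^*(x_l-x_{l+1})\|}{h_l}\le4\alpha h_l\le4\alpha h_{i-q}.$$

This proves (3.1).

Now assume (3.2). Then $\|J^{-1}B_i-I\|\le C(\delta_i+h)\le Ch^{4/5}\le h^{1/2}$. So the first test is passed, and $\|B_i^{-1}\|\le C$. Moreover,

$$\begin{aligned}
\|x_{i+1}-x^*-h_{i+1}v_{i+1}\|&=\|B_i^{-1}(B_i(x_i-x^*)-F(x_i))\|\\
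&\le C(\delta_i+d_i)d_i\\
&\le Ch^{-1/5}h_{i-q}h_i=Ch^{3/10}h_{i+1}.
\end{aligned}$$

By (2.7), the quantity tested in step (4) is at most $C(h^{3/10}+h)h_{i+1}\le h^{1/4}h_{i+1}$. ∎

For small $d_0$, Lemma 2.3(a) shows that $|J_{ab}|\le h^{1/2}$ exactly when $J^*_{ab}=0$. Thus

$$\Pi=\Pi^*, \tag{3.3}$$

where $\Pi^*$ retains the positions at which $J^*$ vanishes.

The next lemma is the main step. It says that after a failure, the next difference matrix supplies information not contained in $W$.

**Lemma 3.2.** *Suppose that a sweep of Algorithm 2.2, performed with the matrix $W$, fails. Let $\bar\psi$ be the vector formed in the following step (2). For small $d_0$,*

$$\|W^{-1/2}\bar\psi\|>\epsilon .$$

*Proof.* All eigenvalues of $W$ are at least 1. By (2.4), the first two derivatives of $\Phi$ are therefore bounded by $C$ on a fixed ball about $z^*$.

Let $\bar x$ be the point returned, and put $\bar d=\|\bar x-x^*\|$. The sweep did not succeed at $\bar x$, so $\epsilon<\|F(\bar x)\|\le C\bar d$. By (2.1), $\bar\psi=\Psi(\bar z)$ with $\|\bar z-z^*\|\le C\bar d$.

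Assume, contrary to the assertion, that $\|W^{-1/2}\bar\psi\|\le\epsilon$. We have $\Pi J^*=0$ by (3.3). Also $\bar d\le d_i\le2h_i$ for every iteration $i$ that is reached. For all such $i$ it follows that

$$\|\Phi(z^*)\|\le\epsilon+C\bar d\le Ch_i. \tag{3.4}$$

We prove (3.2) for these $i$ by induction. For $i=0$ it follows from Lemma 2.3(a). Let $i\ge1$, and suppose that (3.2) holds for $i-1$. Then $\|z_i-z_0\|\le Ch^{4/5}$. Problem (2.6) is to minimize $\|\mathcal AE+w\|$, where

$$\mathcal AE=(\partial\Phi(z_i)E,\ EU_i),\qquad w=(\Phi(z_i),\ B_{i-1}U_i-Y_i).$$

By (2.5) and (3.1), for every matrix $E$,

$$\|\mathcal AE\|\ge(h^{1/8}-Ch^{1/4})\|E\|\ge\tfrac12h^{1/8}\|E\|. \tag{3.5}$$

By (2.2), $h_{l+1}\ge h^{-1/2}h_l^2$ for every integer $l$. Hence

$$\delta_{i-1}^2\le h^{-2/5}h_{i-1-q}^2\le h_{i-q}.$$

Put $E^*=J^*-B_{i-1}$. Taylor's theorem, (3.1) and (3.4) give

$$\begin{aligned}
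\|\mathcal AE^*+w\|&\le\|\Phi(x_i,F(x_i),J^*)\|+C\delta_{i-1}^2+\|J^*U_i-Y_i\|\\
&\le\|\Phi(z^*)\|+Cd_i+Ch_{i-q}\\
&\le Ch_{i-q}.
\end{aligned}$$

The minimizer $E$ has a residual no larger than this, so $\|\mathcal A(E-E^*)\|\le Ch_{i-q}$. By (3.5),

$$\delta_i=\|E-E^*\|\le Ch^{-1/8}h_{i-q}\le h^{-1/5}h_{i-q}.$$

So (3.2) holds at every iteration that is reached. By Lemma 3.1 the sweep does not fail, which is a contradiction. ∎

**Theorem 3.3.** *If stage $j$ begins close enough to $x^*$, then it contains at most $3N_j$ sweeps. The required closeness does not depend on $j$.*

*Proof.* The errors decrease, so Lemma 3.2 applies to every sweep of the stage. Put $N=N_j$, and suppose that there are at least $m=3N+1$ sweeps. Let $\psi_l$ and $W_l$ belong to the $l$th one. The first $m-1$ sweeps fail. Hence for $1\le l<m$,

$$\det W_{l+1}=\big(1+\epsilon^{-4}\|W_l^{-1/2}\psi_{l+1}\|^2\big)\det W_l>\epsilon^{-2}\det W_l .$$

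Since $\det W_1\ge1$, we get $\det W_m>\epsilon^{-6N}$. On the other hand, $\|\psi_l\|\le C$ by (2.4), and $m\le4N$. The inequality of the arithmetic and geometric means now gives

$$\epsilon^{-6}<(\det W_m)^{1/N}\le\frac{\operatorname{tr}W_m}{N}\le1+C\epsilon^{-4}.$$

This is false for small $\epsilon$. But $\epsilon$ is less than the norm of $F$ at the start of the stage, which proves the assertion. ∎

**Theorem 3.4.** *There is a $j_0$ such that $q\le q_\ell$ in every sweep of any stage $j\ge j_0$ that begins close enough to $x^*$.*

*Proof.* The functionals $\partial R(z^*)$ in Definition 1.5 span a space of finite dimension. So finitely many relations $R_1,\dots,R_s$ of degree at most $\ell$ suffice to define $Z_\ell$. Let $V^*$ have $q_\ell$ orthonormal columns and separate $Z_\ell$. The quadratic form

$$\mathcal Q_z(E)=\sum_{l=1}^s|\partial R_l(z)E|^2+\|\Pi^*E\|^2+\|EV^*\|^2$$

is positive definite at $z=z^*$. Hence there is a $c>0$ such that $\mathcal Q_z(E)\ge c\|E\|^2$ for all $z$ near $z^*$.

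Let $j_0$ be at least the degree of each $R_l$. For $j\ge j_0$ we can write $R_l=u_l^T\Psi_j$, where $\|u_l\|$ does not depend on $j$. Each vector $\psi$ added to $W$ during the stage has the form $\Psi_j(x,F(x),J)$, with $x$ near $x^*$ and $\|J-F'(x)\|\le C\epsilon^3$. Since $R_l$ is a relation, $|u_l^T\psi|\le C\epsilon^3$. By Theorem 3.3 and (2.3),

$$u_l^TWu_l\le\|u_l\|^2+CN_j\epsilon_j^2\le C.$$

Therefore

$$|\partial R_l(z_0)E|=|(W^{1/2}u_l)^TW^{-1/2}\partial\Psi(z_0)E|\le C\|\partial\Phi(z_0)E\|.$$

Together with (3.3), this gives

$$c\|E\|^2\le\mathcal Q_{z_0}(E)\le C\big(\|\partial\Phi(z_0)E\|^2+\|EV^*\|^2\big).$$

Thus $V^*$ satisfies (2.5) once $h^{1/4}\le c/C$. Since $q$ is chosen as small as possible, $q\le q_\ell$. ∎

## 4. Local Convergence Properties.

**Theorem 4.1.** *Let $F$ satisfy (1.2) and (1.3), let $1\le\ell\le\infty$, and let $\|x^0-x^*\|\le\rho$, with $\rho$ as in Lemma 2.3. Then Algorithm 2.2 is well defined. Either it stops at $x^*$, or $\{x^k\}$ converges q-superlinearly to $x^*$.*

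*Proof.* The difference increments satisfy $\epsilon^3<\|F(x_0)\|$. By induction, Lemma 2.3 applies to every sweep, and each step at least halves the error. By (2.7), the algorithm can stop only at $x^*$.

Suppose that it does not stop. Each sweep takes at least one step and each tolerance is positive. Hence every sweep and every stage is finite, there are infinitely many of each, and the values $h$ of the successive sweeps tend to zero. By Lemma 2.3(c), $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$. ∎

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, suppose that the algorithm does not stop, and put $L_k=L(x^k)$. Then, as $k\to\infty$,*

$$\nu_k\le\frac{L_k}{\log\tau_{q_\ell}}+O\big((\log L_k)^{2\mu+2}\big). \tag{4.1}$$

*For finite $\ell$, the exponent $2\mu+2$ can be replaced by 2. The implied constants may depend on $F$, $\ell$ and the run. In particular, the order per function value is at least $\tau_{q_\ell}$, and*

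$$\tau_{q_\ell}\ge\tau_{r^*}\ge\tau_p$$

*for every consistent partition into $p$ groups.*

*Proof.* The stage indices increase strictly. Choose $k_0$ such that a stage begins at $x^{k_0}$ and Theorems 3.3 and 3.4 apply from then on. Let $\sigma_k$ be the number of sweeps used to produce $x^1,\dots,x^k$. Each sweep needs $n$ function values for its difference matrix, so

$$\nu_k=1+k+n\sigma_k .$$

Apply Lemma 2.3(d) to each sweep after $x^{k_0}$, cutting off the last one at $x^k$. By Theorem 3.4,

$$L_k\ge L_{k_0}+(k-k_0)\log\tau_{q_\ell}-\sigma_k\log8 .$$

Consequently,

$$\nu_k\le\frac{L_k}{\log\tau_{q_\ell}}+O(\sigma_k). \tag{4.2}$$

Suppose that $x^k$ is produced in stage $j$. By Theorem 3.3,

$$\sigma_k\le\sigma_{k_0}+3\sum_{l\le j}N_l=O(j^{\mu+1}).$$

For finite $\ell$ the $N_l$ are bounded, and $\sigma_k=O(j)$.

Stage $j\ge2$ begins at a point where $\|F\|\le\epsilon_{j-1}$. For large $k$ it follows that $\|x^k-x^*\|\le C\epsilon_{j-1}\le\epsilon_{j-1}^{1/2}$. By (2.3),

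$$L_k\ge\exp(\sqrt{j-1})-\log2 ,$$

so $j=O((\log L_k)^2)$. Substituting these bounds in (4.2) proves (4.1).

For $1<t<\tau_{q_\ell}$, (4.1) gives $L_k-\nu_k\log t\to\infty$. This is the condition of Definition 1.1. The last assertion is (1.5). ∎

The search for $V$ in step (4) can be avoided. Fix one orthogonal matrix $Q$, and allow only its first $q$ columns, for $q=1,\dots,n$. Step (4) then consists of at most $n$ tests of semidefiniteness. Only the proof of Theorem 3.4 is affected, and it needs the first $q_\ell$ columns of $Q$ to separate $Z_\ell$.

The Gram determinant of the map $E\mapsto EV$ on $Z_\ell$ is a nonzero polynomial in $V\in R^{n\times q_\ell}$. A Gaussian matrix therefore separates $Z_\ell$ with probability one, and orthonormalization preserves its range. So for each $F$, Theorem 4.2 holds for almost every $Q$. When $\ell=1$, the matrix $W$ has order $(n+1)^2$, and the linear algebra of each step is then polynomial in $n$.

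We now show that $q_\ell$ is small when the graph of $F$ is a polynomial distortion of the graph of a sparse function.

**Theorem 4.3.** *Let $F$ satisfy (1.2) and (1.3). Let $T,S:R^n\times R^n\to R^n$ be polynomial maps such that $(T,S)$ has a nonsingular Jacobian at $(x^*,0)$. Let $G$ be continuously differentiable near $T(x^*,0)$, with all its Jacobians in a subspace $Z\subset R^{n\times n}$. Suppose that*

$$S(x,F(x))=G\big(T(x,F(x))\big)\qquad\text{for }x\text{ near }x^*. \tag{4.3}$$

*Then $q_\infty\le q(Z)$. If $S$ and $T$ are affine and $T$ depends only on $x$, then $q_1\le q(Z)$.*

*In particular, if the pattern of $G'$ has at most $r$ elements per row, then Algorithm 2.2 with $\ell=\infty$ has local order at least $\tau_r$ per function value.*

*Proof.* Using subscripts for partial derivatives, define the polynomial matrices

$$X(z)=T_x(x,y)+T_y(x,y)B,\qquad P(z)=S_x(x,y)+S_y(x,y)B.$$

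Differentiating (4.3) gives $P=G'X$ at $z=(x,F(x),F'(x))$. At $z^*$, put $H=S_y-G'T_y$. Then

$$\begin{bmatrix}I&0\\-G'&I\end{bmatrix}\begin{bmatrix}T_x&T_y\\S_x&S_y\end{bmatrix}\begin{bmatrix}I&0\\J^*&I\end{bmatrix}=\begin{bmatrix}X&T_y\\0&H\end{bmatrix}.$$

The left side is nonsingular, so $X(z^*)$ and $H$ are nonsingular.

For each matrix $A$ orthogonal to $Z$, the polynomial

$$R_A(z)=\operatorname{tr}\big(A^TP(z)\operatorname{adj}X(z)\big)$$

is a relation, because $P\operatorname{adj}X=(\det X)G'\in Z$ at $z=(x,F(x),F'(x))$. At $z^*$ we have $PX^{-1}=G'\in Z$ and $\partial(PX^{-1})E=HEX^{-1}$. Hence

$$\partial R_A(z^*)E=(\det X)\operatorname{tr}(A^THEX^{-1}).$$

It follows that $HEX^{-1}\in Z$ for every $E\in Z_\infty$. If $V$ separates $Z$, then $X^{-1}V$ separates $Z_\infty$, and so $q_\infty\le q(Z)$.

In the affine case stated, $X$ is constant and each $R_A$ has degree at most 1, so the argument applies to $Z_1$. The last assertion follows from (1.4) and Theorem 4.2. ∎

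## 5. The Modified Pattern-Free Successive Correction Algorithm.

If $J^*$ is sparse in the given coordinates, then the matrix $W$, the stages and the very small increments can all be dropped. The pattern still need not be known, and $F'(x)$ may be full for $x\ne x^*$.

**Algorithm 5.1.** Given $x^0$, set $x=x^0$.

(1). If $F(x)=0$, stop. Otherwise set $x_0=x$, $J=J(x_0,\|F(x_0)\|)$ and $h=\|J^{-1}F(x_0)\|$.

(2). Let $M=\{(a,b):|J_{ab}|>h^{1/2}\}$. Let $q$ be the largest number of elements in a row of $M$, or 1 if $M$ is empty.

(3). Perform a sweep with $V=V_q$ and $\epsilon=0$, where $B_i$ minimizes $\|BU_i-Y_i\|$ among the matrices $B$ that vanish outside $M$.

(4). Let $x$ be the point returned, and go to (1).

The problem in step (3) splits into one problem for each row, with at most $q$ unknowns.

**Theorem 5.2.** *Let $F$ satisfy (1.2) and (1.3), and let $x^0$ be close enough to $x^*$. Then Algorithm 5.1 performs only finitely many sweeps. Unless it stops at $x^*$, it eventually uses exactly one function value per iteration, it converges q-superlinearly, and*

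$$\lim_{k\to\infty}\frac{\log\|x^{k+1}-x^*\|}{\log\|x^k-x^*\|}=\tau_q\qquad\text{for some }q\le r^*. \tag{5.1}$$

*Proof.* Let $M^*$ be the pattern of $J^*$. By Lemma 2.3, the errors at least halve at each step, and $\|J-J^*\|\le h^{1/2}$ in every sweep. Thus $M\subset M^*$ and $q\le r^*$ in every sweep.

Suppose that there are infinitely many sweeps. Then $h\to0$, and eventually $M=M^*$ and $q=r^*$. By (1.4) and (3.1), there is a $c>0$ such that, in all late sweeps, $\|EU_i\|\ge c\|E\|$ for every $E$ vanishing outside $M^*$. Since $J^*$ is admissible in step (3), for $i\ge1$ we have

$$c\,\delta_i\le\|(B_i-J^*)U_i\|\le2\|J^*U_i-Y_i\|\le Ch_{i-q}.$$

Also $\delta_0\le Ch$. So (3.2) holds throughout a late sweep, and by Lemma 3.1 that sweep cannot fail. It is therefore the last one, a contradiction.

If the algorithm does not stop, its last sweep is infinite. In that sweep $h_i/2\le d_i\le2h_i$, and $h_{i+1}/h_i=h^{-1/2}h_{i-q}\to0$. This gives q-superlinear convergence. The companion matrix of the recurrence (2.8) is nonnegative and primitive, so $a_{i+1}/a_i\to\tau_q$ by the Perron–Frobenius theorem. This proves (5.1). ∎

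## 6. Examples.

In each example we assume (1.2) and (1.3). None of the data defining $F$ is given to the algorithm. The functions $f$ and $g$ are differentiable and act componentwise. Neither they nor $G$ need be polynomials.

*Example 6.1 (tridiagonal systems).* These are the test problems of [14]. Here $p=3$ and $q_1\le r^*\le3$.

*Example 6.2 (a componentwise nonlinearity between full matrices).* Let

$$F(x)=Ax+Kg(Hx),$$

with $K$ and $H$ nonsingular. This includes discretized Hammerstein equations with a nonsingular kernel matrix. Apply Theorem 4.3 with $T=Hx$, $S=K^{-1}(y-Ax)$ and $G=g$. It gives $q_1=1$. If $Ax$ is replaced by any polynomial map, it gives $q_\infty=1$.

*Example 6.3 (a fixed point of an implicit step).* Let $G$ have a nonsingular tridiagonal Jacobian, and let $F(x)=G^{-1}(x)-x$, with a local inverse. In general $F'$ is full. Theorem 4.3 with $T=x+y$ and $S=x$ gives $q_\infty\le3$.

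*Example 6.4 (two nonlinear layers).* Let $F(x)=g(Af(x))$, where $n\ge2$ and $A$ has no zero element. Since $J^*$ is nonsingular, it has no zero element either. The quadratic polynomials

$$A_{a1}A_{1b}B_{11}B_{ab}-A_{11}A_{ab}B_{a1}B_{1b}$$

are relations. Hence every $E\in Z_2$ satisfies

$$\frac{E_{11}}{J^*_{11}}+\frac{E_{ab}}{J^*_{ab}}=\frac{E_{a1}}{J^*_{a1}}+\frac{E_{1b}}{J^*_{1b}}.$$

If $Ee_1=0$, this says that $E=J^*\Delta$ with $\Delta$ diagonal. If also $E(1,\dots,1)^T=0$, then $\Delta=0$. Thus $q_2\le2$.

Table 6.1 lists the proved lower estimates of the order per function value. They are not computed results. For the last three examples, the estimate from Theorem 1.3 is for a full Jacobian with $n=100$. It tends to 1 as $n$ grows, while the last column does not depend on $n$.

| Example | $p$ | Theorem 1.3 | Theorem 4.2 |
|---|---|---|---|
| 6.1 | 3 | 1.175 | 1.380 |
| 6.2 | 100 | 1.017 | 1.618 |
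| 6.3 | 100 | 1.017 | 1.380 |
| 6.4 | 100 | 1.017 | 1.466 |

Table 6.1.

## 7. Concluding Remarks.

Under the smoothness and nonsingularity assumptions of [14], Algorithm 2.2 raises the local order per function value from $\sqrt{\tau_p}$ to at least $\tau_{q_\ell}\ge\tau_p$. It needs no pattern, partition or initial matrix. It also benefits from sparsity that holds only at the root, or only after an unknown polynomial change of coordinates.

The results have limits. Unlike the algorithm of [14], ours spends $n$ additional function values at each restart. The second term in (4.1) is asymptotically negligible, but it may dominate at moderate accuracy. The increments $\epsilon_j^3$ can be smaller than any fixed power of the residual, and for $\ell=\infty$ the size of $W$ grows without bound. We therefore make no claim about the performance of Algorithm 2.2 in fixed precision. Algorithm 5.1 avoids the very small increments and the matrix $W$, but it uses only the zeros of $J^*$.

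Finally, $\tau_{q_\ell}$ is a lower estimate, and we do not claim that it is the best order for each particular structure. Using relations that hold only approximately, or that are learned from noisy function values, is left open.
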